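# STAR-SHAPED FUNCTIONS WITH PRESCRIBED CENTRES: THE EXACT NUMBER OF AFFINE PIECES

Claude

*Autonomous unpublished manuscript*

**Abstract:** Rubinov and Shveidel proved that a lower semicontinuous radiant function on $\mathbb R^n$ is an upper envelope of radiant minima of at most $n+1$ affine functions. We replace the single centre of the epigraph by an arbitrary set of centres and require every minimum to keep all of them. We determine the least number of affine pieces that serves all lower semicontinuous functions with these centres. If the centres generate the epigraph of a convex function $g$, this number is finite exactly when $g$ is polyhedral or $\dim\operatorname{dom}g^*\le1$. For polyhedral $g$ we give a formula for it, and a second formula for the number of pieces that makes the envelope attained at every point of calmness. In particular, $n+1$ is optimal for one or two centres, and $\lfloor (n+2)^2/4\rfloor$ is optimal for increasing radiant functions with increasing pieces.

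**Key words:** *star-shaped function, kernel, min-type function, abstract convexity, calmness, upper bound theorem*

**Mathematics Subject Classification:** *26B25, 52A01, 52A30, 52B05*

## 1 Introduction

This paper concerns supremal representations that preserve the centres of a star-shaped function.

A point $z$ of a set $U$ is a *centre* of $U$ if $U$ contains the segment from $z$ to each of its points. The centres form a convex set $\operatorname{kern}U$, which is closed when $U$ is closed. A function is *radiant* if the origin is a centre of its epigraph. A *min-type function with $k$ pieces* is a minimum of $k$ affine functions.

The main theorem of Rubinov and Shveidel [8, Theorem 4.1] represents every lower semicontinuous (l.s.c.) radiant function $f:\mathbb R^n\to\mathbb R_{+\infty}$ as a supremum of functions
$$h(x)=\min_{1\le i\le n+1}\{\langle a_i,x\rangle-c_i\},\qquad c_i\ge0. \tag{1.1}$$
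By translation, any one centre can take the place of the origin. The other centres of $\operatorname{epi}f$ may be lost in this representation, and so may properties such as monotonicity, which are encoded in the kernel. We ask how many pieces are needed to keep a prescribed set $Z$ of centres.

The main results are the following. Here $g$ is the convex function whose epigraph is generated by $Z$, and all functions are l.s.c.

- For polyhedral $g$, Theorem 4.1 gives the exact number of pieces. It also gives the exact number for which the supremum is attained at every point where $f$ is calm.
- For other $g$, Theorem 4.2 shows that no uniform bound exists, except when $\dim\operatorname{dom}g^*\le 1$. Together the two theorems determine the number for every $Z$.
- Theorem 4.3 gives the exact worst case for $m$ centres. It is $n+1$ for $m\le2$, so the bound of [8] is optimal and allows a second centre at no cost. For $m=3$ and $n\ge2$ it is $n+2$.
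- Theorem 5.1 shows that, for radiant $f$, the supremum over the functions (1.1) is attained exactly at the points of calmness. Theorem 5.2 treats increasing radiant functions.

Several ingredients come from earlier work. The theory of min-type functions, including the idea of enclosing a compact set of slopes in a simplex, is developed by Rubinov [7, Chapter 5]. Calmness as a condition for min-type subdifferentiability appears in [7, 1, 9]. Zaffaroni [10] separates points from closed radiant sets by superlinear functions, and Gorokhovik and Tykoun [3] study envelopes of Lipschitz concave functions. Lemma 2.2 below is a version of such results that keeps all the centres.

Crespi, Ginchev, Rocca and Rubinov [1] ask which individual functions can be represented with $n$ pieces. That is a different problem, and we do not settle it. Our reduction leads to a limiting case of the nested polytope problem (see [2]), which we solve in Section 3. I know of no earlier determination of the number of pieces when several centres are prescribed.

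The notation is as follows:

$\mathbb R_{+\infty}=\mathbb R\cup\{+\infty\}$, and $B$ is the closed Euclidean unit ball;

$\delta_U$ is the indicator function of $U$, and $g^*$ is the Fenchel conjugate of $g$;

$\operatorname{co}$, $\operatorname{aff}$, $\operatorname{ri}$ and $\operatorname{rec}$ denote the convex hull, affine hull, relative interior and recession cone.

Standard facts on convex sets and polyhedra are taken from [6].

## 2 Functions with Prescribed Centres

Let $f:\mathbb R^n\to\mathbb R_{+\infty}$ be l.s.c. and let $\emptyset\ne Z\subset\operatorname{kern}\operatorname{epi}f$. The kernel is closed, convex and stable under upward shifts. It therefore contains the closed convex hull of $Z+\{0\}\times\mathbb R_+$, which is the epigraph of a proper l.s.c. convex function $g_Z$. So it is enough to prescribe epigraphs. Throughout the paper, $g$ is a proper l.s.c. convex function on $\mathbb R^n$.

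**Definition 2.1** *The class $\mathcal R(g)$ consists of the proper l.s.c. functions $f$ with $\operatorname{epi}g\subset\operatorname{kern}\operatorname{epi}f$, that is,*
$$f(\lambda x+(1-\lambda)y)\le\lambda f(x)+(1-\lambda)g(y),\qquad x\in\operatorname{dom}f,\ y\in\operatorname{dom}g,\ \lambda\in[0,1].\tag{2.1}$$
*The class $\mathcal H_k(g)$ consists of the minima of at most $k$ affine minorants of $g$, and $\mathcal H_\infty(g)=\bigcup_k\mathcal H_k(g)$. A function is $\mathcal H_k(g)$-convex if it is the supremum of a nonempty subset of $\mathcal H_k(g)$.*

For $g=\delta_{\{0\}}$ we recover the l.s.c. radiant functions, and $\mathcal H_{n+1}(g)$ is the class $\mathcal H_{n+1}$ of functions (1.1). For this $g$ the next lemma corresponds to [8, Proposition 4.3].

**Lemma 2.1** 1) *A finite continuous infimum of affine minorants of $g$ belongs to $\mathcal R(g)$. So does every $\mathcal H_\infty(g)$-convex function.*

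2) *A min-type function with at most $k$ pieces belongs to $\mathcal R(g)$ if and only if it belongs to $\mathcal H_k(g)$.*

*Proof.* 1) Affine minorants of $g$ satisfy (2.1), and this inequality passes to finite-valued infima and to suprema.

2) Let $h\in\mathcal R(g)$ be such a function. Delete redundant pieces one at a time. Each remaining piece $l$ is then strictly smaller than the others at some point $x$, so $h=l$ near $x$. For $y\in\operatorname{dom}g$ and small $t>0$,
$$(1-t)l(x)+tl(y)=h((1-t)x+ty)\le(1-t)l(x)+tg(y).$$
Thus $l\le g$. The converse follows from 1). □

We call $f$ *calm* at $x_0\in\operatorname{dom}f$ if $f(x)\ge f(x_0)-L\|x-x_0\|$ for some $L$ and all $x$ near $x_0$. We say that $h$ *supports* $f$ at $x_0$ if $h\le f$ and $h(x_0)=f(x_0)$. Min-type functions are Lipschitz, so they can support $f$ only at points of calmness.

**Definition 2.2** *The number $\nu(g)$ is the least $k$ such that every $f\in\mathcal R(g)$ is $\mathcal H_k(g)$-convex. The number $\nu_0(g)$ is the least $k$ such that every $f\in\mathcal R(g)$ is supported by a member of $\mathcal H_k(g)$ at each point where it is calm. Either number is $+\infty$ if there is no such $k$.*

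In this notation [8, Theorem 4.1] says that $\nu(\delta_{\{0\}})\le n+1$.

For $(x_0,\mu)\in\mathbb R^{n+1}$ consider the closed convex set of admissible slopes
$$S(x_0,\mu)=\{a:\mu+\langle a,y-x_0\rangle\le g(y)\ \ \forall y\}=\{a:\langle a,x_0\rangle-g^*(a)\ge\mu\}.\tag{2.2}$$

**Lemma 2.2** *Let $f\in\mathcal R(g)$. Suppose that either $\mu<f(x_0)$, or $\mu=f(x_0)$ and $f$ is calm at $x_0$. Then there is a nonempty compact set $K\subset S(x_0,\mu)$ such that*
$$f(x)\ge\mu+\min_{a\in K}\langle a,x-x_0\rangle,\qquad x\in\mathbb R^n.$$

*Proof.* Fix $y\in\operatorname{dom}g$. By lower semicontinuity, $f\ge-M$ on $y+B$ for some $M\geq 0$. If $\|x-y\|\ge1$, then (2.1) with $\lambda=1/\|x-y\|$ gives $f(x)\ge-(M+|g(y)|)\|x-y\|$. Hence $f(x)\ge-c(1+\|x\|)$ for some $c$ and all $x$.

Under either hypothesis, an inequality $f(x)\ge\mu-L\|x-x_0\|$ holds near $x_0$. By the growth estimate it holds everywhere after $L$ is increased. Thus $\operatorname{epi}f$ misses the open convex cone
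$$W=\{(y,t):t<\mu-L\|y-x_0\|\}$$
with apex $(x_0,\mu)$. Put $K=S(x_0,\mu)\cap LB$.

Let $x\in\operatorname{dom}f$. By (2.1), the convex set $C=\operatorname{co}(\{(x,f(x))\}\cup\operatorname{epi}g)$ lies in $\operatorname{epi}f$. Separation gives $(b,\beta)\ne0$ such that $\langle b,y-x_0\rangle+\beta(t-\mu)$ is nonnegative on $C$ and nonpositive on $W$. The second property gives $\beta\ge0$ and $\|b\|\le\beta L$, so $\beta>0$. For $a=-b/\beta$, the first property gives $a\in K$ and $f(x)\ge\mu+\langle a,x-x_0\rangle$. □

**Lemma 2.3** 1) *We have $\nu(g)\le k$ if and only if, for all $x_0$ and all $\mu'<\mu$, every nonempty compact $K\subset S(x_0,\mu)$ lies in the convex hull of at most $k$ points of $S(x_0,\mu')$.*

2) *We have $\nu_0(g)\le k$ if and only if the same condition holds with $\mu'=\mu$.*

3) *Every $f\in\mathcal R(g)$ is $\mathcal H_\infty(g)$-convex if and only if the condition in 1) holds with "finitely many" in place of "at most $k$".*

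*Proof.* *Sufficiency.* Let $f\in\mathcal R(g)$. In cases 1) and 3) take any $\mu'<\mu<f(x_0)$. In case 2) take $\mu'=\mu=f(x_0)$ at a point of calmness. Let $K$ be given by Lemma 2.2, and let $K\subset\operatorname{co}\{a_i\}$ with $a_i\in S(x_0,\mu')$. Then
$$h(x)=\mu'+\min_i\langle a_i,x-x_0\rangle$$
is a minimum of affine minorants of $g$, and it satisfies $h\le f$ and $h(x_0)=\mu'$.

*Necessity.* Given $K$, put $f(x)=\mu+\min_{a\in K}\langle a,x-x_0\rangle$. This function is Lipschitz, and it belongs to $\mathcal R(g)$ by Lemma 2.1. So there is $h\le f$ in the relevant class with $h(x_0)\ge\mu'$. Each piece of $h$ minorizes $g$ and is at least $\mu'$ at $x_0$. Hence its slope $a_i$ lies in $S(x_0,\mu')$.

Divide the inequality $h(x_0+tw)\le f(x_0+tw)$ by $t$ and let $t\to+\infty$. We obtain $\min_i\langle a_i,w\rangle\le\min_{a\in K}\langle a,w\rangle$ for every $w$, which means that $K\subset\operatorname{co}\{a_i\}$. □

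Any finite subset of $\operatorname{dom}g^*$ lies in $S(0,\mu)$ for some $\mu$. Lemma 2.3 therefore implies
$$1+\dim\operatorname{dom}g^*\le\nu(g)\le\nu_0(g).\tag{2.3}$$

## 3 Polytopes inside a Polyhedron

Let $D\subset\mathbb R^n$ be a polyhedron, and let $\psi$ be a minimum of finitely many affine functions. Put $S_t=\{a\in D:\psi(a)\ge t\}$ and assume that $S=S_\mu$ is nonempty. In this section we count the vertices needed to enclose large compact subsets of $S$, when the constraint $\psi\ge\mu$ may be relaxed slightly but the constraint $a\in D$ may not.

Let $\Lambda$ be the lineality space of $S$. Translations by $\Lambda$ preserve $\psi$ and every face of $D$. For a nonempty face $G$ of $S$ write $G'=G\cap\Lambda^\perp$. Then $G=G'+\Lambda$, and $G'$ is a face of the line-free polyhedron $S'$. Let $v$ be the number of vertices of $S'$. Let $E$ be the set of unit vectors generating the extreme rays of $\operatorname{rec}S'$.

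**Definition 3.1** *A trace is a nonempty set $F\cap S$, where $F$ is a face of $D$ (possibly $D$ itself). Let $b_0$ be the number of traces that are minimal under inclusion. For $r\in E$, a trace is $r$-minimal if it is minimal among the traces $G$ with $r\in\operatorname{rec}G$. Let $b_r$ be the number of $r$-minimal traces. Put*
$$\kappa(S,D)=v+\sum_{r\in E}b_r+b_0\dim\Lambda.\tag{3.1}$$

Traces are faces of $S$. A nonempty intersection of two traces is a trace, and it recedes in every direction in which both of them do. Consequently the minimal traces are pairwise disjoint, and so are the $r$-minimal traces for a fixed $r$.

Two special cases will be used:
$$\kappa(S,\mathbb R^n)=v+|E|+\dim\Lambda,\qquad\kappa(S,S)=v(1+\dim\Lambda)+u,\tag{3.2}$$
where $u$ is the number of unbounded edges of $S'$. In the first case $S$ is the only trace. In the second case all nonempty faces are traces. A face of $S'$ that recedes in a direction $r\in E$ contains an edge with this direction [6, Theorem 18.5], so the $r$-minimal traces correspond to these edges.

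**Proposition 3.1** *Every compact subset $K$ of $\{a\in D:\psi(a)>\mu\}$ lies in the convex hull of at most $\kappa(S,D)$ points of $S$.*

*Proof.* In each minimal trace $T$ choose a vertex $q_T$ of $S'$. In each $r$-minimal trace $T$ choose a point $p_{r,T}$. Let $\Delta\subset\Lambda$ be a simplex of dimension $\dim\Lambda$ with $0\in\operatorname{ri}\Delta$. For $R>0$ let $P_R$ be the convex hull of

- the vertices of $S'$ other than the points $q_T$,
- the vertices of the simplices $q_T+R\Delta$,
- the points $p_{r,T}+Rr$.

These are at most $\kappa(S,D)$ points of $S$, and $P_R$ contains every vertex of $S'$.

The set $K$ lies in a polytope $S_t\cap[-j,j]^n$ with $t>\mu$. Considering the vertices of this polytope, we need only show that each $a\in D$ with $\psi(a)>\mu$ lies in $P_R$ for all large $R$.

Let $F$ be the face of $D$ with $a\in\operatorname{ri}F$, and put $G=F\cap S$. Since $\psi(a)>\mu$, we have $a\in\operatorname{ri}G$. Any $w\in G$ can be written as
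$$w=q+\sum_{r\in E\cap\operatorname{rec}G}\alpha_rr+\beta d,$$
where $q$ is a convex combination of vertices of $G'$, $\alpha_r\ge0$, $\beta\ge0$ and $d\in\Delta$. The trace $G$ contains a minimal trace $T$. It also contains an $r$-minimal trace $T_r$ for each $r$ in the sum. For large $R$ the point
$$\Big(1-\frac{\beta+\sum\alpha_r}{R}\Big)q+\frac\beta R(q_T+Rd)+\sum\frac{\alpha_r}R(p_{r,T_r}+Rr)$$
belongs to $P_R\cap G$, and it tends to $w$ as $R\to\infty$.

Apply this to the vertices of a simplex in $G$ that has dimension $\dim G$ and contains $a$ in its relative interior. The approximating points lie in $\operatorname{aff}G$, so their convex hull contains $a$ for all large $R$. □

**Proposition 3.2** *There are $\mu'<\mu$ and a nonempty polytope $K\subset S$ that does not lie in the convex hull of fewer than $\kappa(S,D)$ points of $S_{\mu'}$.*

*Proof.* Suppose not, and put $k=\kappa(S,D)-1$. For every large $j$ there are points $a_1^j,\dots,a_k^j\in S_{\mu-1/j}$ whose convex hull contains $K_j=S\cap[-j,j]^n$. We shall show that $k\ge\kappa(S,D)$.

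1) *Passage to the limit.* Along a subsequence, the index set $I(F)=\{i:a_i^j\in F\}$ is independent of $j$ for every face $F$ of $D$. Since $F$ is a face, each point of $K_j\cap F$ is a convex combination of the points $a_i^j$ with $i\in I(F)$. Moreover,
$$I(F_1)\cap I(F_2)\ne\emptyset\ \Longrightarrow\ F_1\cap F_2\cap S\ne\emptyset.\tag{3.3}$$
Indeed, the supremum of $\psi$ on $F_1\cap F_2$ is then at least $\mu$. By linear programming it is either attained or infinite.

Write $a=a'+a''$ with $a'\in\Lambda^\perp$ and $a''\in\Lambda$. Set
$$\sigma(a)=\|(a',1)\|,\qquad\xi(a)=\frac{(a',1)}{\sigma(a)},\qquad\eta(a)=\frac{a''}{\sigma(a)}.$$
Along a further subsequence, $\xi(a_i^j)$ converges to a unit vector $\xi_i$ for each $i$.

For a trace $G$ let $\widehat G$ be the closed cone generated by $G'\times\{1\}$. It is a pointed polyhedral cone. Its extreme unit vectors are the vectors $\xi(q)$, for the vertices $q$ of $G'$, and the vectors $(r,0)$ with $r\in E\cap\operatorname{rec}G$. If $G=F\cap S$ and $i\in I(F)$, then $\xi_i\in\widehat G$. This follows by passing to the limit in the homogenized linear inequalities that define $F\cap S_{\mu-1/j}$.

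2) *Every extreme vector is reached.* Let $G=F\cap S$ be a trace and let $e$ be an extreme unit vector of $\widehat G$. Put $J=\{i\in I(F):\xi_i=e\}$. We claim that there are numbers $\lambda_i^j\ge0$, $i\in I(F)$, such that
$$\sum_{i\in I(F)}\lambda_i^j\eta(a_i^j)=0,\qquad\sum_{i\in J}\lambda_i^j\to1,\qquad\sum_{i\in I(F)\setminus J}\lambda_i^j\to0.\tag{3.4}$$
In particular, $J$ is nonempty.

For large $j$ choose $c^j\in G'\cap K_j$ with $\xi(c^j)\to e$. One can take $c^j=q$ if $e=\xi(q)$, and $c^j=q+\sqrt j\,r$ with any fixed $q\in G'$ if $e=(r,0)$. Write $c^j=\sum_{i\in I(F)}\theta_i^ja_i^j$ as a convex combination, and put $\lambda_i^j=\theta_i^j\sigma(a_i^j)/\sigma(c^j)$. Then
$$\sum\lambda_i^j\eta(a_i^j)=\eta(c^j)=0,\qquad\sum\lambda_i^j\xi(a_i^j)=\xi(c^j).$$
Some linear functional is positive on $\widehat G\setminus\{0\}$. Applying it to the second identity shows that the vectors $\lambda^j$ are bounded. Every cluster point $\lambda$ satisfies $\sum\lambda_i\xi_i=e$. As $e$ is extreme, $\lambda$ vanishes outside $J$ and has sum $1$. This proves (3.4).

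3) *Marked indices.* For each vertex $q$ of $S'$, mark one index $i$ with $\xi_i=\xi(q)$. For each $r\in E$ and each $r$-minimal trace $T$, fix a face $F_T$ with $T=F_T\cap S$, and mark one index $i\in I(F_T)$ with $\xi_i=(r,0)$. Such indices exist by 2). Distinct $r$-minimal traces are disjoint, so (3.3) shows that we have marked $v+\sum b_r$ distinct indices.

Now let $T=F\cap S$ be a minimal trace, and let $e_1,\dots,e_N$ be the extreme unit vectors of $\widehat T$. We show that $I(F)$ contains at most $N$ marked indices.

If $i\in I(F)$ is marked, then $\xi_i$ lies in $\widehat T$ and is extreme in $\widehat S$. So $\xi_i$ is one of the $e_s$. Suppose that two marked indices in $I(F)$ have the same limit. They must come from distinct $r$-minimal traces $T_1,T_2$ with the same $r$. By (3.3), both traces meet $T$, so both contain $T$ by its minimality. This is impossible, because $T_1$ and $T_2$ are disjoint.

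4) *The cost of the lineality space.* With $T$, $F$ and $N$ as in 3), we show that
$$|I(F)|\ge N+\dim\Lambda.\tag{3.5}$$
The sets $J_s=\{i\in I(F):\xi_i=e_s\}$, $s=1,\dots,N$, are nonempty and disjoint. Let $J_0$ consist of the remaining indices of $I(F)$. For $\varphi\in\Lambda$, require that $\langle\varphi,\eta(a_i^j)\rangle$ vanish for $i\in J_0$ and be constant in $i$ on each of $J_1,\dots,J_N$. This is a system of $|I(F)|-N$ homogeneous linear equations. If (3.5) fails, the system has a unit solution $\varphi^j$. Put
$$M_j=\max_{i\in I(F)}|\langle\varphi^j,\eta(a_i^j)\rangle|.$$

Fix $q\in T'$. For large $j$ the point $q+\varphi^j$ lies in $K_j\cap F$, so it is a convex combination of the $a_i^j$ with $i\in I(F)$. Its inner product with $\varphi^j$ equals $1$. Hence $M_j>0$.

After changing signs of the $\varphi^j$ and passing to a subsequence, we may assume that $\langle\varphi^j,\eta(a_i^j)\rangle=M_j$ for all $i$ in one fixed $J_s$, $s\ge1$. Then (3.4) with $e=e_s$ gives
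$$0=\frac1{M_j}\sum_{i\in I(F)}\lambda_i^j\langle\varphi^j,\eta(a_i^j)\rangle\ge\sum_{i\in J_s}\lambda_i^j-\sum_{i\in I(F)\setminus J_s}\lambda_i^j\longrightarrow1.$$
This contradiction proves (3.5).

By 3) and 4), each minimal trace supplies at least $\dim\Lambda$ unmarked indices. By (3.3), different minimal traces supply different indices. Therefore $k\ge v+\sum b_r+b_0\dim\Lambda=\kappa(S,D)$, a contradiction. □

## 4 Abstract Convexity of Star-shaped Functions

From now on $D=\operatorname{dom}g^*$.

**Theorem 4.1** *Let $g$ be polyhedral. Then $\nu(g)$ and $\nu_0(g)$ are finite, and*
$$\nu(g)=\max_S\kappa(S,D),\qquad\nu_0(g)=\max_S\kappa(S,S),$$
*where $S$ runs over the nonempty sets (2.2). Thus $\mathcal R(g)$ coincides with the class of $\mathcal H_k(g)$-convex functions if and only if $k\ge\max_S\kappa(S,D)$.*

*Proof.* The conjugate $g^*$ is polyhedral [6, Theorem 19.2]. So $D$ is a polyhedron, and on $D$ the function $\langle a,x_0\rangle-g^*(a)$ agrees with a minimum $\psi$ of finitely many affine functions. In the notation of Section 3, $S(x_0,t)=S_t$. The number of inequalities defining these sets is independent of $(x_0,t)$, so both maxima are finite.

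Let $\mu'<\mu$ and let $K\subset S(x_0,\mu)$ be compact and nonempty. Then $\psi>\mu'$ on $K$. Proposition 3.1, applied at the level $\mu'$, encloses $K$ in the convex hull of at most $\kappa(S(x_0,\mu'),D)$ points of $S(x_0,\mu')$. By Lemma 2.3, $\nu(g)\le\max\kappa(S,D)$. Proposition 3.2 and the same lemma give the opposite inequality.

For the second formula, fix $S=S(x_0,\mu)$. Apply both propositions with $S$ in place of $D$ and with $\psi\equiv\mu+1$. They show that $\kappa(S,S)$ is the least $k$ such that every compact subset of $S$ lies in the convex hull of $k$ points of $S$. Now use Lemma 2.3 2).

The last assertion follows from Lemma 2.1. □

For the remaining $g$ we use a theorem of Klee [4]: *a compact convex set in a Euclidean space of dimension at least three is a polytope if all its orthogonal projections onto two-dimensional subspaces are polytopes.*

**Theorem 4.2** *If $\dim D\le1$, then $\nu(g)=\nu_0(g)=1+\dim D$. If $\dim D\ge2$ and $g$ is not polyhedral, then $\nu(g)=\nu_0(g)=+\infty$.*

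*Proof.* If $\dim D\le1$, the convex hull of a nonempty compact subset of $S(x_0,\mu)$ is a point or a segment. The first assertion follows from Lemma 2.3 and (2.3).

Let $\dim D\ge2$ and $\nu(g)\le k<\infty$. By (2.3) it suffices to prove that $g$ is polyhedral. The set $A=\operatorname{epi}g^*$ has affine hull $V=\operatorname{aff}D\times\mathbb R$, of dimension at least three. Fix $p=(a_0,c_0)\in\operatorname{ri}A$.

A nonvertical hyperplane $H$ of $V$ through $p$ is given by an equation $c=\langle a,x_0\rangle-\mu$. The section $A\cap H$ is then an affine copy of $S=S(x_0,\mu)$, and $a_0$ is interior to $S$ relative to $\operatorname{aff}D$. By Lemma 2.3 there are polytopes $P_j$, with at most $k$ vertices, such that
$$S\cap(a_0+jB)\subset P_j\subset S(x_0,\mu-1/j).$$

Take polars in $\operatorname{aff}D$ with $a_0$ as the origin. Each $P_j$ has at most $2^k$ facets. So the sets $P_j^\circ$ are uniformly bounded polytopes with at most $2^k$ vertices. A subsequence converges to a polytope $\Pi$ with at most $2^k$ vertices. For every $i$,
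$$S(x_0,\mu-1/i)^\circ\subset\Pi\subset(S\cap(a_0+iB))^\circ.$$
Taking polars again and letting $i\to\infty$ gives $\Pi^\circ=S$. Hence $A\cap H$ is an intersection of at most $2^k$ half-spaces of $H$.

Now regard $V$ as a Euclidean space with origin $p$, and let $Q$ be the polar of $A$. This set is compact. Its orthogonal projection onto $H$ is the polar of $A\cap H$ in $H$, so the projection is a polytope with at most $2^k+1$ vertices. This property survives Hausdorff limits, and nonvertical hyperplanes are dense among the hyperplanes through $p$. It therefore holds for all of them.

Every two-dimensional projection of $Q$ factors through a projection onto a hyperplane. By Klee's theorem, $Q$ is a polytope. Thus $A=Q^\circ$ is a polyhedron, and $g=g^{**}$ is polyhedral. □

If the number of pieces is allowed to vary, more sets of centres can be kept, but still not all.

**Proposition 4.1** *Every $f\in\mathcal R(g)$ is $\mathcal H_\infty(g)$-convex if and only if each set $\{a\in tB:g^*(a)\le t\}$, $t>0$, lies in a polytope contained in $D$.*

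*Proof.* The set in question is $S(0,-t)\cap tB$, so necessity follows from Lemma 2.3 3).

Conversely, let $K\subset S(x_0,\mu)$ be compact and let $\mu'<\mu$. We may assume that $K$ is convex. Since $g^*$ is bounded above on $K$, there is a polytope $P$ with $K\subset P\subset D$. The restriction of $g^*$ to $P$ is continuous [6, Theorem 10.2], hence uniformly continuous. Choose a polytope $P_1$ with $K\subset P_1\subset K+\varepsilon B$. For small $\varepsilon$ we have $K\subset P\cap P_1\subset S(x_0,\mu')$, and Lemma 2.3 3) applies. □

The condition holds for $g=g_Z$ with $Z$ bounded, since then $D=\mathbb R^n$. It fails for $g=\|\cdot\|$ when $n\ge2$.

We turn to finite sets of centres. For $M\ge d+1$ put
$$U(d,M)=\binom{M-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{M-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}.$$
McMullen's upper bound theorem [5], in dual form, states that *a $d$-dimensional polytope with at most $M$ facets has at most $U(d,M)$ vertices*. For $d\ge2$, equality holds for the polar of a cyclic polytope with $M$ vertices.

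**Theorem 4.3** *If $Z\subset\mathbb R^{n+1}$ is nonempty and has at most $m$ points, then*
$$n+1\le\nu(g_Z)\le N(n,m):=\max_{1\le d\le\min(n,m)}\{U(d,m+1)+n-d\}.$$
*For all $n$ and $m$, the upper bound is attained by some such $Z$.*

*Proof.* Let $Z=\{(y_j,\gamma_j):1\le j\le m\}$, with repetitions allowed. Then $D=\mathbb R^n$, so (2.3) gives the lower bound. Also
$$S(x_0,\mu)=\{a:\langle a,y_j-x_0\rangle\le\gamma_j-\mu,\ j=1,\dots,m\}.$$
Suppose that this set $S$ is nonempty, and put $d=\dim S'$. The space $\Lambda^\perp$ is spanned by the vectors $y_j-x_0$. Hence $d\le\min(n,m)$ and $\dim\Lambda\le n-d$.

If $d=0$, then $\kappa(S,\mathbb R^n)\le n+1$, which is the term $d=1$ in $N(n,m)$. If $d\ge1$, the cone $\widehat S$ generated by $S'\times\{1\}$ has as its base a $d$-polytope with at most $m+1$ facets and exactly $v+|E|$ vertices. By (3.2) and the upper bound theorem,
$$\kappa(S,\mathbb R^n)\le U(d,m+1)+n-d.$$
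Theorem 4.1 now gives the upper bound.

For sharpness, the term $d=1$ is covered by the lower bound. Let $2\le d\le\min(n,m)$. Take the cone in $\mathbb R^{d+1}$ over a $d$-polytope with $m+1$ facets and $U(d,m+1)$ vertices. In suitable linear coordinates it has the form
$$\{(a,s):s\ge0,\ \langle a,y_j\rangle\le\gamma_js,\ j=1,\dots,m\}.$$
Regard the $y_j\in\mathbb R^d$ as points of $\mathbb R^n$, and let $Z=\{(y_j,\gamma_j)\}$. For $S=S(0,0)$, the cone $\widehat S$ is the chosen cone and $\dim\Lambda=n-d$. Thus $\nu(g_Z)\ge U(d,m+1)+n-d$. □

In particular,
$$N(n,1)=N(n,2)=n+1,\qquad N(n,3)=n+2,\qquad N(n,4)=n+3,$$
the last two for $n\ge2$. For $n\ge m$ the excess $N(n,m)-n$ depends only on $m$. For fixed $n$ and $m\to\infty$, the number $N(n,m)$ has order $m^{\lfloor n/2\rfloor}$.

**Example 4.1** Attainment of the supremum can cost extra pieces. Let $Z=\{(y_1,\gamma_1),(y_2,\gamma_2)\}$ with $y_1\ne y_2$, so that $\nu(g_Z)=n+1$. A nonempty set $S(x_0,\mu)$ is a hyperplane, a half-space, an intersection of two half-spaces with independent normals, or a slab. By (3.2), the corresponding values of $\kappa(S,S)$ are $n$, $n+1$, $n+1$ and $2n$. A slab occurs for $x_0=(y_1+y_2)/2$ and $\mu<(\gamma_1+\gamma_2)/2$. Hence $\nu_0(g_Z)=2n$.

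## 5 Radiant Functions

We return to the setting of [8]. Let $\Gamma(z,U)$ be the Bouligand cone, that is, the set of limits of sequences $w_k$ with $z+\alpha_kw_k\in U$ for some $\alpha_k\to0+$.

**Theorem 5.1** *Let $f$ be l.s.c. and radiant, and let $x_0\in\operatorname{dom}f$. The following are equivalent:*

1) *some $h\in\mathcal H_{n+1}$ supports $f$ at $x_0$;*

2) *$f$ is calm at $x_0$;*

3) *$(0,-1)\notin\Gamma((x_0,f(x_0)),\operatorname{epi}f)$.*

*The number $n+1$ cannot be lowered, either here or in the supremal representation of all l.s.c. radiant functions.*

*Proof.* For $g=\delta_{\{0\}}$, a nonempty set $S(x_0,\mu)=\{a:\langle a,x_0\rangle\ge\mu\}$ is a half-space or the whole space. In both cases $\kappa(S,S)=n+1$ by (3.2). Theorem 4.1 and (2.3) give $\nu(g)=\nu_0(g)=n+1$. This proves the equivalence of 1) and 2), and also the last assertion.

Suppose that 3) fails. Then $f(x_0+\alpha_kw_k)\le f(x_0)+\alpha_ks_k$ for some $\alpha_k\to0+$, $w_k\to0$ and $s_k\to-1$. This excludes calmness.

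Suppose that 2) fails. Then there are $x_k\to x_0$ with $t_k:=f(x_0)-f(x_k)>k\|x_k-x_0\|$. Lower semicontinuity gives $t_k\to0+$. Since $(x_k-x_0,\,f(x_k)-f(x_0))/t_k\to(0,-1)$, condition 3) fails. □

**Remark 5.1** For $x_0\ne0$, the argument of [8, Theorem 5.1] produces a supporting function in $\mathcal H_{n+1}$ under 3) and the additional hypothesis $(x_0,f(x_0))\notin\Gamma((x_0,f(x_0)),\operatorname{epi}f)$. Theorem 5.1 above removes this hypothesis.

The conclusion as stated in [8] asks for more, namely a supporting function (1.1) with all $c_i$ equal. In that form it does not hold. The function $f(x)=\min\{x-1,2x-2\}$ on $\mathbb R$ is radiant and satisfies both hypotheses at $x_0=1$. A function (1.1) with equal $c_i$ is affine near $1$, so it cannot support $f$ at this concave corner.

Finally we consider functions that are increasing for the coordinatewise order on the whole of $\mathbb R^n$. Keeping monotonicity changes the number of pieces from linear to quadratic in $n$.

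**Theorem 5.2** *Let $k=\lfloor(n+2)^2/4\rfloor$. A proper function $f:\mathbb R^n\to\mathbb R_{+\infty}$ is l.s.c., increasing and radiant if and only if it is the supremum of a nonempty family of functions*
$$h(x)=\min_{1\le i\le k}\{\langle a_i,x\rangle-c_i\},\qquad a_i\in\mathbb R^n_+,\ c_i\ge0.$$
*Such an $f$ is supported by one of these functions at every point where it is calm. The representation fails for some such $f$ if $k$ is replaced by a smaller number.*

*Proof.* Let $g$ be the indicator function of $-\mathbb R^n_+$. Increasing radiant functions satisfy (2.1). Conversely, let $f\in\mathcal R(g)$. Taking $y=0$ in (2.1) shows that $f$ is radiant. For $w\in\mathbb R^n_+$, take $y=-w/(1-\lambda)$ and let $\lambda\uparrow1$. Lower semicontinuity gives $f(x-w)\le f(x)$. So $\mathcal R(g)$ is the class in the theorem, and the displayed functions form $\mathcal H_k(g)$. It remains to show that $\nu_0(g)\le k\le\nu(g)$.

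Here $D=\mathbb R^n_+$ and $S=\{a\in\mathbb R^n_+:\langle a,x_0\rangle\ge\mu\}$, so $\Lambda=\{0\}$. By (3.2), $\kappa(S,S)=v+u$. This is the number of vertices of $S\cap\{\sum a_i\le R\}$ for large $R$.

That polytope is an $n$-simplex cut by the inequality $\langle a,x_0\rangle\ge\mu$. Suppose that $p$ vertices of the simplex satisfy the inequality strictly, $s$ satisfy it with equality, and $q$ violate it. Then $p+s+q=n+1$, and the polytope has $p+s+pq$ vertices. This number is at most $n+1\le k$ if $p=0$, and at most $p(n+2-p)\le k$ otherwise. Hence $\nu_0(g)\le k$.

For the lower bound, let $p=\lfloor(n+2)/2\rfloor\le n$ and let $e_1,\dots,e_n$ be the standard basis. Take $x_0=e_1+\dots+e_p$ and $\mu=1$. Then $S$ has the vertices $e_1,\dots,e_p$, and $E=\{e_1,\dots,e_n\}$.

For $i\le p$, the only $e_i$-minimal trace is the trace of the ray $\mathbb R_+e_i$. For $j>p$, the $e_j$-minimal traces are those of the $p$ faces $\mathbb R_+e_i+\mathbb R_+e_j$ with $i\le p$. Therefore
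$$\kappa(S,D)=p+p+p(n-p)=p(n+2-p)=k,$$
and Theorem 4.1 gives $\nu(g)\ge k$. □
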